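# Social Sampling with Unreliable Respondents

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In social sampling, a pollster estimates the prevalence of a property by asking people about their friends. On a good $d$-regular expander, this saves a factor of about $d$ over a standard poll. We ask how much of the saving survives when an adversarially chosen fraction $\eta\le 1/12$ of the people are arbitrarily wrong about their friends, while everyone is right about themselves.

We settle the question for Ramanujan networks of girth at least $C\log(1/\epsilon)$. For errors $\epsilon\le c\sqrt{\eta/d}$, the number of interviews needed is
$$\Theta\!\left(\frac{1/d+\sqrt{\eta/d}+\eta^2}{\epsilon^2}\right).$$
The upper bound comes from an unbiased two-round estimator that can be run on any network. The lower bound holds on every regular network of that girth, against all adaptive polls that know the network. Polls that choose their respondents in advance need $\Theta((1/d+\eta)/\epsilon^2)$ interviews, which can be larger by a factor of order $d^{1/3}$.

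**Keywords:** Polling, Social networks, Robust estimation, Adaptivity

## 1. INTRODUCTION

A standard poll needs about $1/\epsilon^2$ interviews to estimate a fraction to within $\epsilon$. Dasgupta, Kumar, and Sivakumar [4] showed that far fewer suffice if respondents describe their friends. On a regular network, the variance of their Ideal estimator is governed by the second eigenvalue, and on the best expanders one interview is worth about $d$ ordinary ones.

This guarantee assumes that the descriptions are correct. But people are often mistaken about their friends' views [5], and a pollster cannot assume that the mistakes average out. Social sampling does offer a remedy, since a claim about a friend can be checked by interviewing the friend. A check, however, costs a full interview and confirms only one of the $d$ claims. We determine how much checking is necessary.

**The framework.** The pollster knows a network $G=(V,E)$ and wants the mean $\bar f$ of an unknown function $f:V\to\{0,1\}$. An interview with $u$ returns $f(u)$, together with an answer $a_u(v)$ for each neighbor $v$. The answers are correct unless $u$ belongs to an unknown set of *unreliable* nodes, which make up at most a fraction $\eta\le1/12$ of the network. An adversary fixes $f$, the unreliable set, and its answers before the poll begins.

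**Two kinds of unreliability.** On a $d$-regular expander, the neighborhood averages of $f$ can have variance of order $1/d$. This leaves room for a fraction $\eta$ of the neighborhoods to deviate by about $s=1/\sqrt{\eta d}$. If exactly these neighborhoods are misreported, the estimate moves by $\eta s=\sqrt{\eta/d}$. A poll with smaller error faces two obstacles.

First, the unreliable nodes may be *conspicuous*, giving useless answers. They are then easy to find, but discarding them biases the poll. Their friends must be polled one at a time, to accuracy $\epsilon/\eta$, at a cost of $\eta^2/\epsilon^2$.

Second, they may be *inconspicuous*, altering only a fraction $s$ of their answers so that an unusual neighborhood looks typical. A random check then finds an error with probability $\eta s$. Measuring such a rate to within $\epsilon$ costs $\eta s/\epsilon^2$.

**Main results.** We show that these are the only two obstacles, and that no poll avoids them on a regular network of large girth.

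On any network where the Ideal estimator has variance at most $\sigma^2$, our Audit estimator achieves error $\epsilon\le 9\sigma$ with $O((\sigma^2+\sigma\sqrt\eta+\eta^2)/\epsilon^2)$ interviews, given $\sigma$ and $\eta$ (Theorem 2). Our main result is a lower bound of the same form, with $\sigma^2=1/d$. It holds for every poll on every $d$-regular network of girth at least $C_0\log(1/\epsilon)$, whenever $\epsilon\le c_0\sqrt{\eta/d}$ (Theorem 4).

For Ramanujan networks of that girth and errors in that range, the best saving over a standard poll is therefore as follows, up to constant factors.

| Unreliable fraction | Adaptive polls | Non-adaptive polls |
|---|---|---|
| $\eta\le 1/d$ | $d$ | $d$ |
| $1/d\le\eta\le d^{-1/3}$ | $\sqrt{d/\eta}$ | $1/\eta$ |
| $d^{-1/3}\le\eta\le 1/12$ | $1/\eta^2$ | $1/\eta$ |

The cost also jumps as $\epsilon$ crosses the scale $\sqrt{\eta/d}$. For constant $\eta$, a constant number of interviews gives error $O(1/\sqrt d)$ on these networks, but reducing the error by a sufficiently large constant factor takes $\Omega(d)$ interviews.

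Finally, unreliable nodes might also misreport themselves. On regular expanders the upper bound then survives with a logarithmic overhead, down to an error floor that is of order $\eta/d$ for Ramanujan networks (Corollary 3).

## 2. RELATED WORK

Social sampling and the Ideal estimator are from [4]. Nettasinghe and Krishnamurthy [12] use the friendship paradox to poll a network that is only partly known. Palermo, Loreto, and Cimini [13] study how network topology distorts perceived prevalence. Chen, Valiant, and Valiant [3] treat worst-case values under a known sampling process, with the sampled values observed correctly. We know of no earlier sample complexity bounds for social sampling with adversarial answers.

Under contamination at rate $\eta$, the optimal error for the mean of a distribution with variance $\sigma^2$ is of order $\sigma\sqrt\eta$, however large the sample; see Lugosi and Mendelson [11]. This is what robust estimation guarantees when applied to the respondents' averages. Qiao and Valiant [15] obtain error $\eta/\sqrt d$ from untrusted batches of size $d$, but their good batches are i.i.d. samples, which neighborhoods need not be. Our bounds give the price of going below these floors by checking. Verification of individual records is studied in [6], and the identification of corrupt nodes from their neighbors' reports in [1].

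Correcting cheap, fallible measurements with a validation sample goes back at least to Tenenbein [16] and underlies prediction-powered inference [2]. Here that method costs $O((\sigma^2+\eta)/\epsilon^2)$. Our estimator combines it with the old idea of sampling more where something has been found, as in nonresponse follow-up [7] and adaptive cluster sampling [17]. Lee and Valiant [9] and Heinrich [8] analyze adaptive allocation in other mean estimation problems.

The lower bounds use Le Cam's two-point method. The difficulty is that neighborhoods overlap and the pollster knows how, so respondents cannot be treated as independent coins. We handle this by choosing coordinates for the hidden variables after the poll has ended. The two kinds of coordinates are the centered and non-centered parametrizations of hierarchical models [14].

## 3. ALGORITHMS

### 3.1 Notation

Let $n=|V|$, let $N(u)$ be the set of neighbors of $u$, and let $d_u=|N(u)|\ge1$. Following [4, Theorem 8], define
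$$p_u=\frac1n\sum_{v\in N(u)}\frac1{d_v},\qquad w_u(v)=\frac{1}{np_ud_v}\quad(v\in N(u)).$$
If $u\sim p$ and $v\sim w_u$, then $v$ is uniform on $V$. The Ideal estimator for this choice of $p$ averages copies of
$$Y_u=\sum_{v\in N(u)}w_u(v)f(v),$$
and $\mathrm E[Y_u]=\bar f$. Let $\sigma>0$ satisfy $\mathrm{var}(Y_u)\le\sigma^2$ for every $f$.

On a regular network, $p$ and $w_u$ are uniform. We may then take $\sigma=\lambda/2$, where $\lambda$ is the largest absolute value of a nontrivial eigenvalue of the normalized adjacency matrix. A *Ramanujan* network has $\lambda\le2\sqrt{d-1}/d$, so $\sigma^2=1/d$ is valid.

An *input* consists of $f$, a set $U$ with $\sum_{u\in U}p_u\le\eta$, and answers $a_u:N(u)\to\{0,1\}$ that agree with $f$ for all $u\notin U$. We assume $0<\eta\le1/12$. The pollster knows $G$, $\sigma$, and $\eta$.

A poll is *$\epsilon$-accurate* if, on every input, its output is within $\epsilon$ of $\bar f$ with probability at least $2/3$. Its *cost* is the maximum number of interviews it makes. It is *non-adaptive* if it chooses all interviewees before hearing any reply.

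### 3.2 Auditing the respondents

Algorithm 1 uses one set of checks to decide how closely to examine a respondent, and a fresh set to correct the respondent's average.

---
**Algorithm 1** Audit estimator($h$), one sample.

**Require:** Network $G$, bound $\eta$, integer $h\ge1$.

1. Draw $u\sim p$ and interview $u$.
2. Interview $h$ independent nodes $v\sim w_u$. Flag $u$ if $f(v)\ne a_u(v)$ for any of them.
3. Let $h'=\lceil h/\eta\rceil$ if $u$ is flagged, and $h'=h$ otherwise.
4. Interview $h'$ further independent nodes $v_1,\dots,v_{h'}\sim w_u$.
5. Return $F=\sum_v w_u(v)a_u(v)+\frac1{h'}\sum_{i}\big(f(v_i)-a_u(v_i)\big)$.
---

**LEMMA 1.** *We have $\mathrm E[F]=\bar f$ and $\mathrm{var}(F)\le\sigma^2+\eta/h^2+\eta^2/h$. The expected number of interviews is at most $5h$.*

PROOF. Let $e_u=\Pr_{v\sim w_u}[f(v)\ne a_u(v)]$. Given $u$ and the flag, $F$ has mean $Y_u$ and variance at most $e_u/h'$. Hence $F$ is unbiased, and
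$$\mathrm{var}(F)\le\sigma^2+\mathrm E\left[\frac{e_u(1-e_u)^h}{h}+\frac{\eta e_u}{h}\right].\tag{1}$$
The variance bound follows because $e_u=0$ outside $U$ and $x(1-x)^h\le1/h$ on $[0,1]$. Only nodes of $U$ are flagged, so the expected number of interviews is at most $1+2h+\eta\lceil h/\eta\rceil\le5h$. □

**THEOREM 2.** *On every network there are $\epsilon$-accurate polls with the following costs.*

*(a) If $\epsilon\le9\sigma$, a two-round poll has cost $O((\sigma^2+\sigma\sqrt\eta+\eta^2)/\epsilon^2)$.*

*(b) A non-adaptive poll has cost $2\lceil3(\sigma^2+\eta)/\epsilon^2\rceil$.*

*(c) If $\epsilon\ge9\sigma\sqrt\eta$, a non-adaptive poll has cost $\lceil6\sigma^2/\epsilon^2\rceil$.*

PROOF. For (a), take $h=\lceil\sqrt\eta/\sigma\rceil$. Average $r=\lceil6(2\sigma^2+\eta^2/h)/\epsilon^2\rceil$ copies of $F$, run in parallel, and give up if this needs more than $30hr$ interviews. By the Chebyshev and Markov inequalities, each kind of failure has probability at most $1/6$. Since $\epsilon\le9\sigma$, we have $hr=O((h\sigma^2+\eta^2)/\epsilon^2)$, as required.

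For (b), omit Step 2 and take $h'=1$. Each sample is unbiased and has variance at most $\sigma^2+\eta$.

For (c), run the Ideal estimator on the answers as given, with $r=\lceil6\sigma^2/\epsilon^2\rceil$ samples. It meets $U$ with probability at most $\eta r\le1/6$. With correct answers it would fail with probability at most $1/6$. □

### 3.3 Respondents who misreport themselves

**COROLLARY 3.** *Suppose that $G$ is regular and that nodes of $U$ may also misreport their own values. Let $\sigma=\lambda/2$. For $290\lambda^2\eta\le\epsilon\le9\sigma$, the cost bound of Theorem 2(a) holds with an extra factor $O(\log(1/(\lambda\eta)))$.*

PROOF. For uniform $v$, the fraction of unreliable neighbors of $v$ has mean at most $1/12$ and variance at most $\lambda^2\eta$. So it exceeds $1/6$ with probability at most $144\lambda^2\eta$. Replace each check of $v$ by the majority answer about $v$ of $O(\log(1/(\lambda\eta)))$ random neighbors. For uniform $v$, this verdict is wrong with probability $\delta\le145\lambda^2\eta\le\epsilon/2$.

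Inequality (1) still holds, with $e_u$ now the probability that a verdict contradicts $u$. Indeed, the bound $\sigma^2=\lambda^2/4$ also applies to the $[0,1]$-valued expected verdict. Reliable nodes add at most $2\delta/h=O(\sigma^2)$ to (1), and at most $h\delta=O(\eta)$ to the probability of a flag. The bias is at most $\delta$. Now argue as in Theorem 2(a), with error $\epsilon/2$. □

Some floor is unavoidable in this variant. By corrupting a set of $\lfloor\eta n/(d+1)\rfloor$ nodes together with their neighbors, the adversary hides $f$ on that set entirely. From now on, self-reports are again correct.

## 4. LOWER BOUNDS

**THEOREM 4.** *There are absolute constants $c_0,C_0>0$ with the following property. Let $\epsilon\le c_0$, and let $G$ be $d$-regular with $d\ge3$ and girth at least $C_0\log(1/\epsilon)$. Every $\epsilon$-accurate poll has cost $\Omega(1/(d\epsilon^2))$. If moreover $\epsilon\le c_0\sqrt{\eta/d}$, then every $\epsilon$-accurate poll has cost*
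$$\Omega\!\left(\frac{1/d+\sqrt{\eta/d}+\eta^2}{\epsilon^2}\right),$$
*and every non-adaptive one has cost $\Omega((1/d+\eta)/\epsilon^2)$.*

**COROLLARY 5.** *If $G$ is also Ramanujan, the last two bounds are tight. For $9\sqrt{\eta/d}\le\epsilon\le c_0$, the optimal cost is $\Theta(1+1/(d\epsilon^2))$.*

The corollary follows from Theorem 2 with $\sigma^2=1/d$. Ramanujan networks of arbitrarily large girth exist for infinitely many $d$ [10]. The girth hypothesis cannot simply be dropped, since on the complete graph one reliable interview reveals everything.

### 4.1 Preliminaries

All implied constants are absolute. Let $k$ be the cost of the poll. We may assume $k\le1/\epsilon^2$.

**Two distributions.** We construct pairs of distributions on inputs under which the expectations of $\bar f$ differ by at least $6\epsilon$. In each distribution, $f(v)$ and $f(v')$ are independent unless $v$ and $v'$ have a common neighbor. Either all nodes are reliable, or $\eta\ge\epsilon^2$ and nodes are unreliable independently with probability at most
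$$\eta_0=\eta/2 .$$

For large $C_0$, the girth gives $n\ge d^2/\epsilon^3$. By Chebyshev's inequality, with probability at least $1-3\epsilon$ the input is legal and $\bar f$ is within $\epsilon$ of its expectation. An $\epsilon$-accurate poll therefore distinguishes the two distributions with advantage at least $1/4$. Fixing its coins gives a *deterministic* poll whose two transcript distributions have total variation distance at least $1/4$.

As a first use, let everyone be reliable and let the values of $f$ be independent coins with mean $1/2\pm3\epsilon$. Each interview reveals at most $d+1$ coins, so the Kullback–Leibler (KL) divergence is $O(kd\epsilon^2)$. Pinsker's inequality gives $k=\Omega(1/(d\epsilon^2))$.

This proves the theorem when $\eta<1/d$. Henceforth, $\eta\ge1/d$ and $\epsilon\le c_0\sqrt{\eta/d}$. We let $K$ be a large absolute constant and take $c_0\le1/(2K)$.

**Opinions.** In both remaining constructions, each node $v$ receives a random real number $X_v$. Given these numbers, the values $f(v)$ are independent, and $f(v)=y$ with probability $\phi_y(X_v)$, where
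$$\psi(x)=\tfrac14\tanh x,\qquad\phi_1=\tfrac12+\psi,\qquad\phi_0=\tfrac12-\psi.$$
The functions $\phi_y$ take values in $[1/4,3/4]$ and have bounded derivatives of every order. Their logarithms are $1$-Lipschitz.

**The core.** We treat the two roles of a node, as a *respondent* and as an *opinion*, as separate vertices. That is, we work in the bipartite double cover of $G$, whose girth is at least that of $G$.

Let $Q$ be the set of nodes interviewed so far, and let $S\subseteq Q\cup N(Q)$ be a set of *seen* opinions. Define the *core*, a set of respondents, by
$$C=Q\cup\{u:|N(u)\cap S|\ge2\},\qquad\text{and let}\quad j_v=|N(v)\cap C|.$$
Every respondent outside the core has at most one seen neighbor.

A seen opinion $v$ is *special* if $j_v\ge2$ or $v\in Q$. Otherwise it is *pendant*. A pendant opinion has exactly one core neighbor, which has been interviewed. An edge from the core to a special opinion is a *special edge*.

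**LEMMA 6.** *We have $|C|\le5k$ and $\sum_{v\in V}(j_v-1)_+\le10k$. There are at most $11k$ special opinions and at most $21k$ special edges. The special edges can be oriented so that every outdegree is at most $4$.*

PROOF. A multigraph with $x$ vertices and at least $2x$ edges has a subgraph of minimum degree at least $3$. It therefore has a cycle of length at most $2\log_2x+2$, where loops and parallel edges count as cycles.

Give each seen opinion an owner: an interviewed neighbor if it has one, and itself otherwise. There are at most $2k$ owners. For each $u\in C\setminus Q$, choose two seen neighbors and join their owners by an auxiliary edge. An auxiliary cycle of length $\ell$ gives a closed walk of length at most $4\ell$ in the double cover. This walk visits some such $u$ exactly once, by two distinct edges, so it contains a cycle. The girth thus forces $|C\setminus Q|<4k$.

Next let $X\subseteq C$. For each opinion $v$, place an auxiliary spanning star, labeled $v$, on $N(v)\cap X$. An auxiliary cycle must have a vertex where two different labels meet, so it yields a cycle at most twice as long in the double cover. Hence
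$$\sum_v(|N(v)\cap X|-1)_+\le2|X|.$$

Taking $X=C$ gives the stated counts. Also, the special edges between a set $X$ of respondents and a set $Y$ of opinions number at most $2|X|+|Y|$. So every subgraph of special edges has a vertex of degree at most $4$. Repeatedly remove such a vertex, orienting its edges outward. □

### 4.2 Conspicuous errors

Let $t=K\epsilon/\eta$, so that $t\le1$ and $t^2\eta d\le1$. Each respondent $u$ is unreliable independently with probability $\eta_0$, and $\xi_u$ is the indicator of this event. Unreliable respondents answer $0$ about every friend. Let $G_v\sim\mathrm{Bin}(d-1,\eta_0)$ be independent. The two distributions, indexed by $b=\pm1$, have
$$X_v=bt\Big(\sum_{u\in N(v)}\xi_u-G_v\Big).$$

If one term $\xi_u$ is left out, the remainder $W$ of $X_v$ is symmetric and has variance at most $1$. Thus a reliable respondent sees no bias, whereas
$$\mathrm E_b[\bar f]-\tfrac12=b\,\eta_0\,\mathrm E[\psi(W+t)-\psi(W)]=b\cdot\Omega(\eta t).$$
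For large $K$, the two expectations differ by at least $6\epsilon$.

**LEMMA 7.** *The KL divergence between the two transcript distributions is $O(t^2k)$. For a non-adaptive poll it is $O(\eta t^2k)$.*

PROOF. Let $S$ consist of $Q$ and the neighbors of the reliable members of $Q$. At each interview, reveal the following in order, one variable at a time:

1. the indicator of the interviewee, which determines the new sets $S$ and $C$;
2. the indicators of the other new members of $C$;
3. the values of $f$ on the new members of $S$.

These data determine the transcript. We apply the chain rule to them.

When $\xi_u$ is first revealed, at most one neighbor of $u$ has a revealed opinion. Given all other indicators and all $G_v$, changing $\xi_u$ changes the probability of the past by a factor in $[e^{-t},e^t]$. So under either distribution,
$$\Pr[\xi_u=1\mid\text{past}]=\eta_0(1+O(t)).\tag{2}$$
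Each of these at most $5k$ steps contributes $O(\eta t^2)$.

When $f(v)$ is revealed, $G_v$ and the indicators of the non-core neighbors of $v$ are independent of the past. Suppose that $j=j_v\ge1$ at this time. Pair the $d-j$ non-core indicators with $d-j$ of the trials in $G_v$. Their difference is symmetric, and $\psi$ is odd and $\frac14$-Lipschitz. Hence
$$\Big|\Pr[f(v)=1\mid\text{past}]-\tfrac12\Big|\le\frac t4\,\mathrm E\Big|\sum_{u\in N(v)\cap C}\xi_u-G'\Big|,$$
where the expectation is over $G'\sim\mathrm{Bin}(j-1,\eta_0)$. For $j=0$, the left side is at most $t\eta_0/4$.

A pendant opinion contributes nothing, because its core neighbor is reliable. A special opinion contributes
$$O\big(t^2(\Delta_v^2+\eta(j_v+1))\big),\qquad\Delta_v=\sum_{u\in N(v)\cap C}(\xi_u-\eta_0),\tag{3}$$
with $C$ taken at the time when $f(v)$ is revealed.

The first term of $\Delta_v$ to be revealed has absolute value at most $1$. By (2), each later term is a martingale difference of variance at most $1$, plus a drift $O(\eta t)$. There are at most $(j_v-1)_+\le d$ later terms, where $j_v$ now denotes the final value. Since $\eta^2t^2d\le1$, their sum has second moment $O(\mathrm E[(j_v-1)_+])$. By Lemma 6, the terms (3) sum to $O(t^2k)$ in expectation.

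For a non-adaptive poll, take $S=Q\cup N(Q)$, so that $C$ is fixed. First reveal all indicators in $C$, which have the same law for both values of $b$. Then reveal the special opinions, and the pendant opinions of reliable respondents. Now $\mathrm E[\Delta_v^2]\le\eta j_v$, so the terms (3) sum to $O(\eta t^2k)$ in expectation. □

### 4.3 Inconspicuous errors

Let $s=1/\sqrt{\eta d}\le1$. We define a distribution on inputs for each $\tau\in[-1/2,1/2]$.

**The opinions.** Let $\nu_\tau$ be the measure $\frac12\eta_0(1+\tau z)\,dz$ on $[-1,1]$. Each respondent $u$ holds an independent Poisson process of *particles* with intensity $\nu_\tau$. Let $N_u\sim\mathrm{Poisson}(\eta_0)$ be their number, and let $\theta_u$ be $s$ times the sum of their positions.

Each opinion $v$ has an independent Poisson process of intensity $(d-1)\nu_{-\tau}$. Let $\gamma_v$ be $s$ times the sum of its points, and set
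$$X_v=\gamma_v+\sum_{u\in N(v)}\theta_u.$$

We have $\nu_\tau+\nu_{-\tau}=\eta_0\,dz$. So for $u\in N(v)$, the law of $W=X_v-\theta_u$ does not depend on $\tau$. It is symmetric and has variance at most $1$.

Let $\Psi(x)=\mathrm E[\psi(x+W)]$. This function is odd, increasing, and $\frac14$-Lipschitz, and $\Psi'=\Omega(1)$ on $[-1,1]$. Given the particles of $u$, each neighbor $v$ has $f(v)=1$ with probability $\frac12+\Psi(\theta_u)$.

**The answers.** Each edge $(u,v)$ is independently *open* with probability $q_u=1-e^{-sN_u}$. On a closed edge, $a_u(v)=f(v)$. On an open edge, $a_u(v)$ is a fresh coin with mean
$$\tfrac12-\Psi(\theta_u)\,\frac{1-q_u}{q_u}.$$
This mean lies in $[1/4,3/4]$, because $|\Psi(\theta_u)|\le sN_u/4$ and $q_u/(1-q_u)\ge sN_u$. Respondents without particles are reliable. For every $u$,
$$\Pr[a_u(v)=1\mid\text{particles of }u]=\tfrac12.\tag{4}$$

**The means.** Define the operator
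$$(Ag)(x)=\frac12\int_{-1}^1z\,g(x+sz)\,dz.$$
Suppose $W_\tau$ is $s$ times the sum of a Poisson process with intensity $\alpha\nu_\tau+\beta\nu_{-\tau}$. For bounded $g$, differentiating the density of the process gives
$$\frac d{d\tau}\mathrm E[g(W_\tau)]=(\alpha-\beta)\,\eta_0\,\mathrm E[(Ag)(W_\tau)].\tag{5}$$

We have $A\Psi\ge0$ everywhere and $(A\Psi)(0)=\Omega(s)$. Also, $\theta_u=0$ with probability at least $1/2$. Hence $\frac d{d\tau}\mathrm E_\tau[\bar f]=\Omega(\eta s)$.

Our two distributions are $\tau=\pm\tau_0$, where $\tau_0=K\epsilon/(\eta s)\le1/2$. For large $K$, their expectations of $\bar f$ differ by at least $6\epsilon$.

**The record.** Take $S=Q\cup N(Q)$. The *record* $D$ at a given time consists of:

- for each pendant opinion, the answer of its core neighbor;
- for each special opinion $v$, the value $f(v)$;
- for each special edge, its answer and whether it is open.

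The record determines the transcript and all earlier records. The poll is deterministic, so a given feasible record occurs exactly when the variables it lists take the listed values.

Given the particles of the core, the data at different seen opinions are independent, since no respondent outside the core has two seen neighbors. By (4),
$$\Pr[D\mid\text{particles of }C]=2^{-\#\text{pendant}}\prod_{v\text{ special}}\ell_v\prod_{(u,v)\text{ special}}\kappa_{uv}.\tag{6}$$
Here
$$\ell_v=\mathrm E[\phi_{f(v)}(\Theta_v+W_v)],\qquad\Theta_v=\sum_{u\in N(v)\cap C}\theta_u,$$
and the expectation is over $W_v$, which is $s$ times the sum of a Poisson process with intensity $(d-j_v)\nu_\tau+(d-1)\nu_{-\tau}$.

The factor $\kappa_{uv}$ equals $e^{-sN_u}$ for a closed edge. For an open edge, it depends on the answer and on the particles of $u$, but not on $\tau$.

Let $m_u$ be the number of special edges at $u$. Call $u$ *exposed* if one of these edges is open or if $m_u>1/s$. Otherwise, call $u$ *hidden*. The record determines who is exposed.

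**LEMMA 8.** *For every $\tau$ and at every time, the following hold.*

*(a) If $u$ is hidden, then $\mathrm E[N_u\mid D]\le\mathrm E[N_u^2\mid D]=O(\eta)$.*

*(b) Let $u\ne u'$ be hidden members of $C$. Let $T_u$ be a function of the particles of $u$ with prior mean zero and $|T_u|=O(N_u+\eta)$, and likewise for $T_{u'}$. Then*
$$|\mathrm E[T_uT_{u'}\mid D]|=O\big(\eta^2s(m_u+m_{u'})\big).$$

PROOF. For (a), condition also on the particles of $C\setminus\{u\}$. Let $\Lambda$ be the probability of $D$ given the particles of $u$, divided by its value when $u$ has none.

If $u\in C$, then (6) gives $|\log\Lambda|\le2sm_uN_u\le2N_u$. If $u\notin C$, then $u$ affects at most one seen opinion, so $|\log\Lambda|\le sN_u$. The posterior is the prior reweighted by $\Lambda/\mathrm E[\Lambda]$, and $\mathrm E[\Lambda]\ge\Pr[N_u=0]\ge1/2$. The claim follows from $\mathrm E[N_u^2e^{2N_u}]=O(\eta)$.

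For (b), define $\Lambda$ for the pair in the same way. Again $\mathrm E[\Lambda]\ge1/2$, and by (6),
$$|\Lambda-1|\le2s(m_uN_u+m_{u'}N_{u'})\,e^{2(N_u+N_{u'})}.$$
Under the prior the two respondents are independent, so $\mathrm E[T_uT_{u'}\Lambda]=\mathrm E[T_uT_{u'}(\Lambda-1)]$. Now apply $\mathrm E[(N_u+\eta)(N_u+1)e^{2N_u}]=O(\eta)$ to each of them. □

**LEMMA 9.** *Let $\mathcal X$ be the set of respondents exposed at the end. For every $\tau$,*
$$\mathrm E\Big[\sum_{u\in\mathcal X}N_u\Big]=O(\eta sk),\qquad\mathrm E|\mathcal X|=O(sk).$$

PROOF. Condition on the record $D$ before some interview. It determines which edges are about to become special. Let $(u,v)$ be one of them, with $u$ still hidden, and condition also on the particles of $C\cup\{u\}$.

If $a_u(v)$ is not in the record, the edge is open with probability $q_u$. Otherwise, $v$ is pendant and its recorded answer has probability $1/2$ by (4). The data at $v$ are independent of the rest of the record, so the edge is open with probability at most $2q_u$. In both cases, Lemma 8(a) gives
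$$\mathrm E[N_u\mathbf 1\{(u,v)\text{ open}\}\mid D]\le2s\,\mathrm E[N_u^2\mid D]=O(\eta s).$$
At most $21k$ edges ever become special, so exposures by open edges contribute $O(\eta sk)$.

The record also determines which hidden respondents are about to exceed $1/s$ special edges. Each has $\mathrm E[N_u\mid D]=O(\eta)$, and there are at most $21sk$ of them over the whole poll. This proves the first bound. The second follows because a respondent with an open edge has $N_u\ge1$. □

**LEMMA 10.** *The laws of the final record for $\tau=\tau_0$ and $\tau=-\tau_0$ have total variation distance $O(\tau_0\sqrt{\eta sk})$.*

PROOF. We enlarge the record and bound the Fisher information of the result. Dots denote derivatives in $\tau$.

*Coordinates.* Let $Z_\tau:[0,1]\to[-1,1]$ be the quantile function of the density $(1+\tau z)/2$. This density is at least $1/4$, so $\dot Z_\tau$ and $\ddot Z_\tau$ are bounded. Its mean is $\tau/3$, so $\int_0^1\dot Z_\tau(y)\,dy=1/3$.

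Let $\omega$ consist of the final record and the particles of the core. A particle of an exposed respondent is described by its position $z$. A particle of a hidden respondent is described by its quantile $y$, where $z=Z_\tau(y)$.

Quantiles are uniform under the prior. For hidden $u$, the factors $\kappa_{uv}$ depend only on $N_u$. So by (6), the density of $\omega$ has the form
$$\pi_\tau(\omega)=(\text{a factor free of }\tau)\prod_{\text{exposed particles}}(1+\tau z)\prod_{v\text{ special}}\ell_v(\tau),$$
where $\Theta_v$ now depends on $\tau$ through the hidden particles.

There are finitely many records, and particle counts have all exponential moments. We may therefore differentiate $\int\pi_\tau=1$ twice, which gives
$$I(\tau):=\mathrm E[(\partial_\tau\log\pi_\tau)^2]=-\mathrm E[\partial_\tau^2\log\pi_\tau].$$
Since $1+\tau z\ge1/2$ and $\ell_v\ge1/4$,
$$I(\tau)\le\mathrm E\Big[4\sum_{u\in\mathcal X}N_u+\sum_{v\text{ special}}\big(16\dot\ell_v^2+4|\ddot\ell_v|\big)\Big].\tag{7}$$
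We claim that $I(\tau)=O(\eta sk)$. Lemma 9 gives this bound for the first sum.

*One opinion.* Let $H_v$ be the set of hidden core neighbors of a special opinion $v$, and let $x_v=j_v-|H_v|$. Define the operator
$$L=\dot\Theta_v\,\partial-(j_v-1)\eta_0A,$$
where $\partial g=g'$. Write $\phi=\phi_{f(v)}$. By (5),
$$\dot\ell_v=\mathrm E[(L\phi)(\Theta_v+W_v)],\qquad\ddot\ell_v=\mathrm E[(L^2\phi+\ddot\Theta_v\phi')(\Theta_v+W_v)].$$

By Taylor's theorem, $A=\frac s3\partial+s^3B$, where $B$ commutes with $\partial$ and $\|Bg\|_\infty\le\|g'''\|_\infty$. Thus $L=sR_v\partial-(j_v-1)\eta_0s^3B$, where
$$R_v=\sum_{u\in H_v}T_u-\frac{(x_v-1)\eta_0}3,\qquad T_u=\sum_{\text{particles }y\text{ of }u}\dot Z_\tau(y)-\frac{\eta_0}3.$$
The derivatives of $\phi$ are bounded, so
$$\dot\ell_v^2+|\ddot\ell_v|=O\Big(s^2R_v^2+(j_v-1)^2\eta^2s^6+s\sum_{u\in H_v}N_u\Big).\tag{8}$$

Since $\eta ds^2=1$, the middle term is at most $(j_v+1)\eta s$. By Lemma 8(a), the last term has expectation $O(\eta sj_v)$ given $D$. By Lemma 6, both sum to $O(\eta sk)$ over the special opinions. It remains to show that $\mathrm E[\sum_vR_v^2]=O(\eta k/s)$.

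*Summing over opinions.* Each $T_u$ has prior mean zero and satisfies $|T_u|=O(N_u+\eta)$. Lemma 8 therefore gives
$$\mathrm E[R_v^2\mid D]=O\Big(\eta j_v+\eta^2s\,j_v\sum_{u\in H_v}m_u+\eta^2(x_vj_v+1)\Big).$$

Use the orientation from Lemma 6. For a special edge $(u,v)$, the product $j_vm_u$ is at most $d$ times the special degree of its tail. Each vertex is the tail of at most four edges, so
$$\sum_{(u,v)\text{ special}}j_vm_u=O(dk).$$
Similarly, $\sum_vx_vj_v$ is the sum of $j_v$ over special edges $(u,v)$ with $u\in\mathcal X$. Splitting these edges by orientation gives
$$\sum_vx_vj_v\le4\sum_vj_v+4d|\mathcal X|.$$

With Lemma 9, we obtain
$$\mathrm E\Big[\sum_vR_v^2\Big]=O(\eta k+\eta^2sdk)=O(\eta k/s).$$
By (7) and (8), $I(\tau)=O(\eta sk)$ for every $\tau$.

Finally, the record is a marginal of $\pi_\tau$. Its total variation distance is thus at most
$$\frac12\int_{-\tau_0}^{\tau_0}\mathrm E_\tau|\partial_\tau\log\pi_\tau|\,d\tau\le\tau_0\sup_\tau\sqrt{I(\tau)}.\qquad\square$$

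PROOF OF THEOREM 4. Section 4.1 gives $k=\Omega(1/(d\epsilon^2))$ and settles the case $\eta<1/d$. Otherwise, Lemma 7 and Pinsker's inequality give $k=\Omega(1/t^2)=\Omega(\eta^2/\epsilon^2)$. For non-adaptive polls, they give $k=\Omega(\eta/\epsilon^2)$. Lemma 10 gives
$$k=\Omega\Big(\frac1{\eta s\tau_0^2}\Big)=\Omega\Big(\frac{\eta s}{\epsilon^2}\Big)=\Omega\Big(\frac{\sqrt{\eta/d}}{\epsilon^2}\Big).$$
Averaging these bounds proves the theorem. □

## 5. CONCLUSIONS

On Ramanujan networks of large girth, and for errors well below $\sqrt{\eta/d}$, social sampling keeps its full saving exactly when $\eta=O(1/d)$. Beyond that point, an optimal poll checks about $\sqrt{\eta d}$ answers from each respondent, and about $1/\eta$ times as many from anyone found to be wrong. Two rounds suffice. A single round can cost a factor of order $d^{1/3}$ more.

Two questions remain open. When neighborhoods overlap heavily, one interview can check many answers at once, and we do not know how much this helps on sparse, clustered expanders. We also do not know whether the logarithmic factor in Corollary 3 is necessary.
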